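# On rate trade-offs in hierarchical secure aggregation against relay and user collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), each of $N$ users sends a masked input through $n$ relays to a trusted server, which recovers the sum. Any $T_h$ relays and $T_u$ users together must learn nothing about the other inputs. A scheme has four costs: the two link loads, the individual key rate and the source key rate. We ask whether they can always be minimized together, and show that this fails in two ways. We consider homogeneous networks with $1\le T_h<n$ and $T_u\le N-2$, and call a network *separated* if any two users share at most $n-T_h$ relays.

First, for every separated network we determine the exact region of the two key rates at the minimum load $1/n$. The least source key rate is given by a maximum-weight fractional hyperforest. Minimizing the individual key can enlarge the source key by a factor arbitrarily close to $3/2$, and by no more. The same region holds on every homogeneous network with $n\ge 2T_h$ if the relay-server load is relaxed to $1/(n-T_h)$.

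Second, we determine the entire four-dimensional rate region for link-transitive separated networks, and for cyclic networks with $T_h=1$. There, a slightly larger load can reduce the individual key by a factor arbitrarily close to $2$. All converses cover nonlinear schemes.

**Index Terms.** Secure aggregation, hierarchical network, relay-user collusion, rate region, principal sequence of partitions.

## I. Introduction

Secure aggregation lets a server in federated learning add up the users' model updates without exposing them [2]. In its information-theoretic form, the users mask their inputs with correlated keys, and the goal is to minimize communication and key size. With a single server, keys that sum to zero are optimal for all costs at once [3]. The optimal rates remain simultaneously attainable when the users distribute the keys themselves [12].

HSA places a layer of relays between the users and the server. Its rate region is known for trees with user collusion [4] and for cyclic networks without collusion [5]. Both regions are orthants, meaning that a single scheme minimizes every cost. Other work treats partial and full collusion [6], dropouts [7] and groupwise keys [8].

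Xu, Han, Wan and Ge [1] introduced the model studied here, in which the server is trusted and relays may collude with users on an arbitrary homogeneous network. They found the collusion thresholds up to which both hops can run at the minimum load $1/n$. At that load they determined the key rates for one colluding relay in two cases: on multiple cyclic networks with few colluding users, and on the cyclic network with $n=2$. In the second case the key rates double when $T_u$ passes from $N-3$ to $N-2$.

Their proof of this jump uses the minimality of the load to force a dependence among the keys. This suggests that the costs may compete, and leads to our question.

*Is the optimal rate region always an orthant? If it is not, how exactly are the costs exchanged for one another?*

For $1\le T_h<n$ and $T_u\le N-2$, the contributions are as follows.

1. We determine the region of key rate pairs at minimum load for every separated network. These are the networks whose collusion threshold in [1] is as large as possible. No symmetry is assumed. The same region holds for every homogeneous network with $n\ge2T_h$ when the second hop has load $1/(n-T_h)$. Within these classes, this also settles the question in [1] about key rates under heavy collusion. The two key rates can conflict, and the worst ratio is $3/2$.
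2. We determine the entire rate region for link-transitive separated networks, and for cyclic networks with $T_h=1$. For $T_h=1$ we also find the trade-off between load and individual key on every separated network. For example, on a cyclic network with $T_h=1$ and $T_u=N-2$, raising the load from $1/n$ to $1/(n-1)$ lowers the individual key rate from $2/n$ to $1/(n-1)$.

The main converse step replaces an arbitrary key distribution by zero-sum keys on a nested family of user groups. It applies Narayanan's principal sequence of partitions [14] to a conditional form of Han's dual total correlation [13]. Chan *et al.* [15] earlier used that sequence to cluster random variables. Our scheme combines the network code of [1], zero-sum keys [3] and ramp secret sharing [16], the last of which was used for hierarchical aggregation in [6].

Linear programs have described source key rates before, for prescribed families of protected inputs on stars and trees [9], [10]. Trade-offs among the keys of different users occur in vector linear aggregation [11]. Here the function is the plain sum and security is a plain threshold, and to our knowledge no trade-off was known in this setting.

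Section II gives the model and Section III states the results. Section IV contains the converse proofs and Section V the scheme. Section VI analyzes the conflict between the two key rates, and Section VII concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. For $A\subseteq[N]$, its complement is $\bar A$, and $A+i$ and $A-i$ denote adding and deleting one element. A set used as a subscript denotes a tuple of random variables. Matrices are bold.

## II. System model and related results

### A. System model

The model is that of [1]. There are $N$ users and $K$ relays. User $i$ is linked to a set $\mathcal H_i$ of $n<K$ relays, and relay $j$ to a set $\mathcal U_j$ of $m$ users. Such a network is called *homogeneous*, and all networks below are homogeneous.

The inputs $W_i\in\mathbb F_q^L$ are independent and uniform, and $W=W_{[N]}$. User $i$ holds a key $Z_i$ of $L_Z$ symbols. The keys are jointly independent of $W$. User $i$ sends to each $j\in\mathcal H_i$ a function $X_{i,j}$ of $(W_i,Z_i)$. Relay $j$ sends to the server a function $Y_j$ of the messages it receives.

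Write $X_i$ for all messages of user $i$, and $X_{A,T}$ for the messages from users in $A$ to relays in $T$. A scheme must satisfy

$$H\Big(\sum_{i}W_i\,\Big|\,Y_{[K]}\Big)=0, \tag{1}$$

$$I(W;X_{[N],T}\mid W_{\bar S},Z_{\bar S})=0\quad\text{whenever } |T|\le T_h,\ |\bar S|\le T_u. \tag{2}$$

Thus $S$ is the set of honest users. Entropies are in $q$-ary units. A tuple $(R_X,R_Y,R_Z,R_{Z_\Sigma})$ is *achievable* if some scheme, for some $L$, has

$$H(X_{i,j})\le R_XL,\qquad H(Y_j)\le R_YL,\qquad L_Z\le R_ZL,\qquad H(Z_{[N]})\le R_{Z_\Sigma}L.$$

The region $\mathcal R^*$ is the closure of the set of achievable tuples. Throughout the paper,

$$h\triangleq T_h\in[n-1],\qquad s\triangleq N-T_u\ge2.$$

We use three classes of networks.

- A network is *separated* if $|\mathcal H_i\cap\mathcal H_{i'}|\le n-h$ for all $i\ne i'$. By [1, Theorems 5 and 6], this holds exactly when the load pair $(1/n,1/n)$ can withstand $h$ relays and $N-2$ users. For $h=1$ it says only that the sets $\mathcal H_i$ are distinct.
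- A network is *link-transitive* if any user-relay link can be mapped to any other by permutations of the users and of the relays that preserve the set of links.
- A network is *cyclic* if $N=K$ and $\mathcal U_j=\{j,\dots,j+n-1\}$ modulo $N$. It has $m=n$ and is separated for $h=1$.

We recall the closest earlier results for comparison. Our proofs do not use them.

**Theorem 1** ([1, Theorems 7–10]). *Consider schemes with $R_X=R_Y=1/n$.*

1. *They have $R_Z\ge h/n$. If $T_u+hm<N$, they also have $R_{Z_\Sigma}\ge h(T_u+m)/n$.*
2. *For $h=1$ and $T_u+m\le\min\{N-1,K-n\}$, both bounds are attained on cyclic networks, and on the multiple cyclic networks obtained by replicating their users.*
3. *On the cyclic network with $n=2$ and $h=1$, the optimal key rates are $(1/2,\,T_u/2+1)$ for $T_u\le N-3$, and $(1,\,N-1)$ for $T_u=N-2$.*

### B. Partitions and supermodular functions

For a partition $\pi$ of $[N]$ and $A\subseteq[N]$, let

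$$r_\pi(A)=\sum_{P\in\pi}(|A\cap P|-1)^+ .$$

This is $|A|$ minus the number of blocks that meet $A$. It is also the dimension of the space of vectors supported on $A$ that sum to zero on every block. Let $\pi^\circ$ be the partition with one block. For nonnegative weights $\lambda=(\lambda_\pi)$ on the partitions of $[N]$, put

$$|\lambda|=\sum_\pi\lambda_\pi,\qquad \lambda(A)=\sum_\pi\lambda_\pi r_\pi(A).$$

A *chain* is a family of partitions that is totally ordered by refinement.

A set function $F$ is *supermodular* if $F(A\cup B)+F(A\cap B)\ge F(A)+F(B)$ for all $A,B$. Its increments $F(A)-F(A-i)$ are then nondecreasing in $A\ni i$. We call $F$ *normalized* if it vanishes on the empty set and on singletons. A normalized supermodular function is nonnegative and nondecreasing.

## III. Main results

For a set $S$ of $s$ users, let

$$\Delta(S)=\min_{T\subseteq[K],\,|T|=h}\ \sum_{i\in S}|T\setminus\mathcal H_i|,\qquad \Delta_0=\min_{|S|=s}\Delta(S).$$

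So $\Delta(S)$ counts the links missing between $S$ and the $h$ relays that see it best.

Let $\mathcal P$ be the set of rate tuples for which there exist $\beta\in[\frac1n,\frac1{n-h}]$, $d\ge0$ and $\lambda\ge0$ such that, with $\kappa=1-(n-h)\beta$,

$$\lambda(S)\ge\kappa+d-\beta\Delta(S)\quad\text{for all } |S|=s, \tag{3}$$

$$R_X,R_Y\ge\beta,\qquad R_Z\ge h\beta+|\lambda|,\qquad R_{Z_\Sigma}\ge Nh\beta-\kappa-d+\lambda([N]). \tag{4}$$

The variables describe a scheme. Each user-relay link has load $\beta$. Each user holds a private key of rate $n\beta-1$ and a share of rate $\kappa$ of a global zero-sum key, which together have rate $h\beta$. For each $\pi$, the user also holds a key of rate $\lambda_\pi$ that sums to zero on every block of $\pi$. Finally, $dL$ linear constraints are imposed on the whole collection of keys.

**Theorem 2.** *If the network is separated, then $\mathcal P\subseteq\mathcal R^*$. For every network with $n\ge2h$, all tuples of $\mathcal P$ with $R_Y\ge1/(n-h)$ lie in $\mathcal R^*$.*

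Theorem 2 is proved in Section V. The next three theorems give settings in which it is tight, and their converses are proved in Section IV.

**Theorem 3.** *Suppose that the network is separated and $R_Y\ge1/n$, or that $n\ge2h$ and $R_Y\ge1/(n-h)$. Put $w(S)=h-\Delta(S)$. Then $(1/n,R_Y,R_Z,R_{Z_\Sigma})\in\mathcal R^*$ if and only if there exist $d\ge0$ and $\lambda\ge0$ with*

$$\lambda(S)\ge w(S)+d\ \text{ for all }|S|=s,\qquad nR_Z\ge h+|\lambda|,\qquad nR_{Z_\Sigma}\ge h(N-1)+\lambda([N])-d. \tag{5}$$

*The weights $\lambda$ may be taken to be supported on a chain.*

A *fractional hyperforest* is a vector $(x_S)_{|S|=s}\ge0$ satisfying

$$\sum_Sx_S(|S\cap A|-1)^+\le|A|-1\quad\text{for all nonempty }A\subseteq[N].$$

These are the subtour constraints for spanning trees in hypergraphs [18]. Let $\nu$ be the maximum of $\sum_Sx_Sw(S)$ over fractional hyperforests with $\sum_Sx_S\ge1$.

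**Corollary 1.** *In the setting of Theorem 3, the two key rates, minimized separately, are*

$$R_Z^{\min}=\frac1n\Big(h+\frac{(h-\Delta_0)^+}{s-1}\Big),\qquad R_{Z_\Sigma}^{\min}=\frac{h(N-1)+\nu}{n}.$$

*For $T_u=N-2$, the number $\nu$ is the maximum weight of a spanning tree on the users, where the pair $\{i,i'\}$ has weight $\min\{h,|\mathcal H_i\cap\mathcal H_{i'}|\}$.*

We next allow the load to vary.

**Theorem 4.** *If the network is separated and link-transitive, then $\mathcal R^*=\mathcal P$. On such a network, loads above $1/n$ permit an individual key rate below $R_Z^{\min}$ if and only if $\Delta_0<h$ and $hs-\Delta_0<n$.*

**Theorem 5.** *Let $h=1$ and let the network be separated.*

1. *If $s>m$, then $\mathcal R^*$ is the orthant with corner $\frac1n(1,1,1,T_u+m)$.*
2. *If $s\le m$, then $(R_X,R_Y,R_Z)$ extends to a point of $\mathcal R^*$ if and only if some $\beta\in[\frac1n,\frac1{n-1}]$ satisfies*
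$$R_X,R_Y\ge\beta,\qquad R_Z\ge\beta+\frac{1-(n-1)\beta}{s-1}.$$
3. *If $s\le m$ and the network is cyclic, then $\mathcal R^*$ consists of the tuples that are coordinatewise at least some point of the segment joining*
$$\mathbf a=\frac1n\Big(1,\,1,\,\frac s{s-1},\,\frac{s(N-1)}{s-1}\Big)\quad\text{and}\quad\mathbf b=\frac1{n-1}(1,1,1,N).$$

The last result, proved in Section VI, measures the conflict between the two key rates.

**Theorem 6.** *In the setting of Theorem 3, let $R'$ be the least source key rate compatible with $R_Z=R_Z^{\min}$. Then $R'\le\frac32R_{Z_\Sigma}^{\min}$. The constant $3/2$ cannot be lowered, even for separated networks with $h=2$ and $s=m=3$.*

*Analysis of results.* If $T_u+hm<N$, then $\Delta_0=h(s-m)\ge h$. Taking $\lambda=0$ and $d=\Delta_0-h$ in (5) attains the bounds of Theorem 1(1) on every separated network. The trade-offs arise when $\Delta_0<h$, where the general source key bound of [1] does not apply.

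For the cyclic network with $n=2$, $h=1$ and $T_u=N-2$, the heaviest spanning tree has weight $N-1$, which gives the pair $(1,N-1)$ of Theorem 1(3). Theorem 5 shows that no extra communication improves this pair, because $\mathbf a\le\mathbf b$ in that case. For general $n$ and $h=1$, the cyclic region is an orthant exactly when $s\ge n$. So the trade-off first appears at $n=3$.

The segment in Theorem 5(3) can be reached by time sharing between a minimum-load scheme and ramp sharing with private keys. For $h\ge2$, this time sharing need not be optimal. Let the users and relays be the points and lines of the projective plane over a field of order $n-1$. This network is separated and link-transitive. Take $s=2$ and $2\le h\le n-2$, so that $\Delta_0=h-1$. Then:

- load $1/n$ requires $R_Z=(h+1)/n$;
- ramp sharing uses load $1/(n-h)$ and $R_Z=h/(n-h)$;
- the choice $\beta=1/(n-1)$, $\lambda=0$, $d=0$ gives $R_Z=h/(n-1)$, which is smaller than both.

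## IV. Converse proof

We first extract a finite system of linear inequalities from an arbitrary scheme.

A *certificate* for a rate tuple consists of a number $\beta_{i,j}$ for each link and a normalized supermodular function $F$ on the subsets of $[N]$, subject to three conditions. To state them, write $\beta_i(T)=\sum_{j\in T\cap\mathcal H_i}\beta_{i,j}$ and $p_i=\beta_i([K])-1$.

- **(C1)** $0\le\beta_{i,j}\le\min\{R_X,R_Y\}$ and $p_i\ge0$.
- **(C2)** $F(S)-F(S\setminus A)\ge\sum_{i\in A}(\beta_i(T)-p_i)$ whenever $A\subseteq S$, $|S|\ge s$ and $|T|\le h$.
- **(C3)** $R_Z\ge p_i+F([N])-F([N]-i)$ for all $i$, and $R_{Z_\Sigma}\ge\sum_ip_i+F([N])$.

**Lemma 1.** *Every tuple in $\mathcal R^*$ has a certificate.*

*Proof:* The tuples with a certificate form a projection of a polyhedron, which is closed. It therefore suffices to treat one scheme. In this proof all entropies are divided by $L$. Define

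$$M(A)=H(X_A\mid X_{\bar A},W),\qquad F(A)=M(A)-\sum_{i\in A}M(\{i\}).$$

Since $M(A)=H(X_{[N]}|W)-H(X_{\bar A}|W)$, the function $F$ is supermodular and normalized. Let $O_i=(X_{i'},W_{i'})_{i'\ne i}$, and define

$$\beta_{i,j}=H\big(Y_j\mid O_i,(Y_{j'})_{j'\in\mathcal H_i,\,j'<j}\big).$$

Given $O_i$, the message $Y_j$ is a function of $X_{i,j}$ if $j\in\mathcal H_i$, and is constant otherwise. Hence $\beta_{i,j}\le\min\{R_X,R_Y\}$. The chain rule gives $\beta_i(T)\le H(Y_T|O_i)$, with equality for $T=[K]$.

The input $W_i$ is independent of $O_i$, and by (1) it is determined by $(Y_{[K]},O_i)$. Therefore

$$p_i=H(Y_{[K]}\mid O_i,W_i),\qquad 0\le p_i\le H(X_i\mid O_i,W_i)=M(\{i\}). \tag{6}$$

This proves (C1). Condition (C3) follows from (6), together with $R_Z\ge H(X_i|W)=M([N])-M([N]-i)$ and $R_{Z_\Sigma}\ge H(X_{[N]}|W)=M([N])$.

For (C2), first note that

$$I(W_i;X_{i,T}\mid O_i)\ge I(W_i;Y_T\mid O_i)\ge\beta_i(T)-p_i. \tag{7}$$

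By (2) and the independence of the inputs and keys, $W_S$ is independent of $(X_{A,T},W_{\bar S},Z_{\bar S})$. It is therefore independent of $(X_{A,T},W_{\bar S},X_{\bar S})$. Consequently,

$$\begin{aligned}
M(S)-M(S\setminus A)&=H(X_A\mid X_{\bar S},W)\\
&=H(X_{A,T}\mid X_{\bar S},W_{\bar S})+H(X_A\mid X_{A,T},X_{\bar S},W)\\
&\ge\sum_{i\in A}\big[H(X_{i,T}\mid O_i)+H(X_i\mid X_{i,T},O_i,W_i)\big]\\
&=\sum_{i\in A}\big[I(W_i;X_{i,T}\mid O_i)+M(\{i\})\big].
\end{aligned}$$

The second line uses the independence just noted. The third applies the chain rule to both terms and adds conditioning. Together with (7), this gives (C2). ∎

The next lemma bounds a supermodular function on all sets by one combination of partitions, with no loss on the full set. The partitions $\pi_t$ in its proof form the principal sequence of [14]. We prove the properties of that sequence that we need. For nonempty $A$ and real $t$, define

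$$f_t(A)=F(A)-t(|A|-1),\qquad g_t(A)=\max_{\sigma}\sum_{P\in\sigma}f_t(P),$$

where $\sigma$ ranges over the partitions of $A$.

The function $f_t$ satisfies the supermodular inequality for any two intersecting sets. Suppose that $P_1,\dots,P_k$ are disjoint sets that each meet $C$ and together cover it. Adjoining them to $C$ one at a time gives

$$f_t(P_1\cup\dots\cup P_k)-\sum_{a=1}^kf_t(P_a)\ \ge\ f_t(C)-\sum_{a=1}^kf_t(C\cap P_a)\ \ge\ f_t(C)-g_t(C). \tag{8}$$

**Lemma 2.** *Let $F$ be normalized and supermodular, let $\tau=\max_i\{F([N])-F([N]-i)\}$, and let $0\le\kappa\le\tau$. There exist weights $\lambda\ge0$, supported on a chain, such that $|\lambda|=\tau-\kappa$ and $\lambda(A)\ge g_\kappa(A)$ for all nonempty $A$, with equality for $A=[N]$.*

*Proof:* Call $C$ *$t$-tight* if $f_t(C)=g_t(C)$. Every block of a partition attaining $g_t(A)$ is $t$-tight, since otherwise splitting it would increase the sum.

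Let $\pi_t$ attain $g_t([N])$ with the fewest blocks. Every $t$-tight set lies inside one block of $\pi_t$. Otherwise, by (8), merging the blocks that it meets would give a maximizer with fewer blocks.

For a partition $\sigma$ of $C$,

$$f_t(C)-\sum_{P\in\sigma}f_t(P)=F(C)-\sum_{P\in\sigma}F(P)-t(|\sigma|-1).$$

Hence a $t$-tight set is $t'$-tight for every $t'<t$, and so $\pi_t$ refines $\pi_{t'}$. The map $t\mapsto\pi_t$ is thus a step function with values in a chain.

If $C$ is $t$-tight, $|C|\ge2$ and $i\in C$, the partition $\{C-i,\{i\}\}$ gives $t\le F(C)-F(C-i)\le\tau$. So $g_t\equiv0$ for $t>\tau$, and $g_\tau\equiv0$ by continuity.

The function $t\mapsto g_t(A)$ is a maximum of finitely many affine functions. Wherever it is differentiable, its derivative is $-(|A|-|\sigma|)$ for any maximizer $\sigma$. Each block of $\sigma$ lies in a block of $\pi_t$, so $|A|-|\sigma|\le r_{\pi_t}(A)$. Equality holds for $A=[N]$ and $\sigma=\pi_t$. Integrating gives

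$$g_\kappa(A)\le\int_\kappa^\tau r_{\pi_t}(A)\,dt,$$

with equality for $A=[N]$. Take $\lambda_\pi$ to be the length of $\{t\in[\kappa,\tau]:\pi_t=\pi\}$. ∎

**Lemma 3.** *If a tuple has a certificate in which all $\beta_{i,j}$ are equal, then it lies in $\mathcal P$, with $\lambda$ supported on a chain.*

*Proof:* Let $\beta$ be the common value and $p=n\beta-1$. By (C1), $\beta\ge1/n$.

If $\beta>1/(n-h)$, then (C3) gives $R_Z\ge p>h/(n-h)$ and $R_{Z_\Sigma}\ge Np$. So (3) and (4) hold with $1/(n-h)$ in place of $\beta$, and with $d=0$ and $\lambda=0$.

Otherwise, put $\kappa=1-(n-h)\beta=h\beta-p\ge0$, $f=f_\kappa$ and $g=g_\kappa$. Apply (C2) with $A=\{i\}$ and $T$ an $h$-subset of $\mathcal H_i$. This gives

$$F(S)-F(S-i)\ge\kappa\qquad(i\in S,\ |S|\ge s). \tag{9}$$

Apply (C2) again with $A=S$, $|S|=s$ and $T$ attaining $\Delta(S)$. This gives $F(S)\ge s\kappa-\beta\Delta(S)$, that is,

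$$f(S)\ge\kappa-\beta\Delta(S). \tag{10}$$

By (9), $\tau\ge\kappa$. Take $\lambda$ from Lemma 2 and set $d=g([N])-f([N])\ge0$. Then (C3) becomes

$$R_Z\ge p+\tau=h\beta+|\lambda|,\qquad R_{Z_\Sigma}\ge Np+(N-1)\kappa+\lambda([N])-d.$$

Since $p+\kappa=h\beta$, these inequalities and (C1) give (4).

It remains to prove (3). Fix $S$ with $|S|=s$ and a partition attaining $g([N])$. Let $P_1,\dots,P_k$ be its blocks that meet $S$, and let $U$ be their union. By (8),

$$f(U)-\sum_{a}f(P_a)\ge f(S)-g(S).$$

Let $P$ be any other block, let $i\in P$, and let $A\supseteq U$ be disjoint from $P$. Supermodularity and (9) give

$$f(A\cup P)\ge f(A+i)+f(P)\ge f(A)+f(P).$$

Adjoining all the other blocks to $U$ in this way yields $f([N])-g([N])\ge f(S)-g(S)$. Hence $\lambda(S)\ge g(S)\ge f(S)+d$, and (10) gives (3). ∎

### A. Proof of Theorem 3 and Corollary 1

If $R_X=1/n$, condition (C1) forces $\beta_{i,j}=1/n$ on every link. By Lemmas 1 and 3, a tuple of $\mathcal R^*$ with $R_X=1/n$ lies in $\mathcal P$, necessarily with $\beta=1/n$ and $\kappa=h/n$. Multiplying $d$ and $\lambda$ by $n$ turns (3) and (4) into (5). Theorem 2 gives the opposite inclusion, which proves Theorem 3.

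Since $r_\pi(S)\le s-1$, the constraints in (5) force $|\lambda|\ge(h-\Delta_0)^+/(s-1)$. Placing exactly this weight on $\pi^\circ$, with $d=0$, is feasible. This gives $R_Z^{\min}$.

Now minimize $\lambda([N])-d$ subject to $\lambda(S)-d\ge w(S)$. The dual program maximizes $\sum_Sx_Sw(S)$ over $x\ge0$ with $\sum_Sx_S\ge1$ and

$$\sum_Sx_Sr_\pi(S)\le r_\pi([N])\quad\text{for all }\pi.$$

Partitions with a single nonsingleton block give the hyperforest constraints, and the other constraints are sums of these. Both programs are feasible, the dual because the indicator of one set $S$ is a solution. So their common value is $\nu$.

For $s=2$, we have $w(\{i,i'\})=\min\{h,|\mathcal H_i\cap\mathcal H_{i'}|\}\ge0$. By Edmonds' theorem [17], the hyperforest constraints then describe the convex hull of the forests of the complete graph. So the maximum is attained by a spanning tree, as in the tree approximation of Chow and Liu [19]. ∎

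### B. Proof of Theorem 4

The certificates of a fixed tuple form a convex set that is invariant under the automorphisms of the network. Averaging one certificate over all automorphisms makes the $\beta_{i,j}$ equal. Lemmas 1 and 3 and Theorem 2 now give $\mathcal R^*=\mathcal P$.

As in Section IV-A, the least individual key rate allowed by (3) and (4) for a given $\beta$ is

$$h\beta+\frac{\big(1-(n-h+\Delta_0)\beta\big)^+}{s-1}.$$

This function is convex in $\beta$. Its right derivative at $1/n$ is $h$ if $\Delta_0\ge h$, and $(hs-\Delta_0-n)/(s-1)$ otherwise. The stated criterion follows. ∎

### C. Proof of Theorem 5

Fix a certificate of a tuple in $\mathcal R^*$. Its $\beta_{i,j}$ may now be unequal.

*Part 1.* Each user has a link with $\beta_{i,j}\ge1/n$, so $R_X,R_Y\ge1/n$. By (C2), $F(S)-F(S-i)\ge1/n-p_i$ whenever $i\in S$ and $|S|\ge s$. With (C3), this gives $R_Z\ge1/n$.

Some relay $j$ has $\sum_{i\in\mathcal U_j}\beta_{i,j}\ge N/K=m/n$. Choose an $s$-set $S\supseteq\mathcal U_j$. Condition (C2) with $A=\mathcal U_j$ gives $F(S)\ge m/n-\sum_{i\in\mathcal U_j}p_i$. Adding the other $T_u$ users one at a time and applying (C3) gives $R_{Z_\Sigma}\ge(T_u+m)/n$.

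For achievability, note that $\Delta_0=s-m$. Use Theorem 2 with $\beta=1/n$, $\lambda=0$ and $d=(s-m-1)/n$.

*Part 2.* Let $\beta$ be the mean of $\beta_{i,j}$ over all links, so that $1/n\le\beta\le\min\{R_X,R_Y\}$. The mean of the $p_i$ is $p=n\beta-1$. If $\beta>1/(n-1)$, then (C3) shows that the tuple is at least $\mathbf b$, which suffices for Parts 2 and 3. So assume that $\kappa=\beta-p\ge0$.

For $k\in[m]$, choose a relay $j$, a $k$-subset $S$ of $\mathcal U_j$ and a user $i\in S$, each uniformly at random. By homogeneity, $(i,j)$ is a uniform link and $i$ is a uniform user. Put $\mu(k)=\mathbb E\,F(S)$. Then $\mu(1)=0$, and (C2) gives $\mu(s)\ge s\kappa$. For $k\ge2$, supermodularity and (C3) give

$$\mu(k)-\mu(k-1)=\mathbb E\,[F(S)-F(S-i)]\le R_Z-p.$$

Hence $s\kappa\le(s-1)(R_Z-p)$, which says that $R_Z\ge\beta+\kappa/(s-1)$.

Conversely, for any $\beta\in[\frac1n,\frac1{n-1}]$, put weight $\kappa/(s-1)$ on $\pi^\circ$ and take $d=0$. Theorem 2 shows that $\mathcal R^*$ contains

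$$\Big(\beta,\ \beta,\ \beta+\frac{\kappa}{s-1},\ Np+\frac{(N-1)s\kappa}{s-1}\Big). \tag{11}$$

*Part 3.* The points (11) form the segment from $\mathbf a$ to $\mathbf b$. It remains to prove the bound on the last coordinate, with the same $\beta$ as in Part 2.

Let $\eta(k)$ be the mean of $F$ over cyclic intervals of $k$ users. The sequence $\mu$ is convex, by supermodularity applied to two $k$-subsets of $\mathcal U_j$ with $k-1$ common elements. The sequence $\eta$ is convex on $[N]$, by supermodularity applied to an interval and its shift by one. Also $\eta(1)=\mu(1)=0$ and $\eta(n)=\mu(n)$. Therefore

$$\frac{F([N])}{N-1}=\frac{\eta(N)}{N-1}\ge\frac{\eta(n)}{n-1}=\frac{\mu(n)}{n-1}\ge\frac{\mu(s)}{s-1}\ge\frac{s\kappa}{s-1}.$$

Condition (C3) completes the proof. ∎

## V. Achievable scheme

This section proves Theorem 2. The feasible triples $(\beta,d,\lambda)$ form a rational polyhedron and $\mathcal R^*$ is closed, so we may assume that the triple is rational. Put $p=n\beta-1$.

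The relay-server load will be $y=\beta$ in the separated case, and $y=1/(n-h)$ in the case $n\ge2h$. In both cases $\beta\le y\le2\beta$.

Choose $L$ so that $\beta L$, $yL$, $dL$ and all $\lambda_\pi L$ are integers. We work over an extension $\mathbb F$ of $\mathbb F_q$ whose order $Q$ is sufficiently large for this $L$. An input is a column vector in $\mathbb F^L$. Grouping symbols in this way preserves sums and rates.

### A. The network code

Relay $j$ sends $Y_j=\sum_{i\in\mathcal U_j}\mathbf A_{i,j}X_{i,j}$. Here the matrices $\mathbf A_{i,j}\in\mathbb F^{yL\times\beta L}$, $i\in\mathcal U_j$, are disjoint column blocks of a Vandermonde matrix with distinct nodes. The server computes $\sum_j\mathbf D_jY_j$, where $\mathbf D_j\in\mathbb F^{L\times yL}$. Put $\mathbf D_{i,j}=\mathbf D_j\mathbf A_{i,j}$.

Let $\mathcal E$ be a set of links, of which $e_j$ end at relay $j$. Arbitrary messages on these links generate a space of vectors $Y_{[K]}$ of dimension $c(\mathcal E)L$, where $c(\mathcal E)=\sum_j\min\{y,e_j\beta\}$. For large $Q$, we can choose $(\mathbf D_1,\dots,\mathbf D_K)$ to have maximal rank on each of these finitely many spaces. Then

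$$\operatorname{rank}\,(\mathbf D_{i,j})_{(i,j)\in\mathcal E}=L\min\{1,c(\mathcal E)\}. \tag{12}$$

In particular, $\mathbf D^{(i)}=(\mathbf D_{i,j})_{j\in\mathcal H_i}$ has rank $L$. Let $\mathbf E_i$ be a right inverse of $\mathbf D^{(i)}$. Let the $pL$ columns of $\mathbf J_i$ be a basis of its kernel.

**Lemma 4.** *Fix $T$ with $|T|=h$, and let*

$$\Phi_i=\{\varphi\in\mathbb F^{1\times L}:\varphi\mathbf D_{i,j}=0\text{ for all }j\in\mathcal H_i\setminus T\}.$$

*Then $\dim\Phi_i=L(\kappa-\beta|T\setminus\mathcal H_i|)^+$, and $\Phi_i\cap\Phi_{i'}=\{0\}$ for $i\ne i'$.*

*Proof:* The links of user $i$ that avoid $T$ have $c=(n-h+|T\setminus\mathcal H_i|)\beta$. The dimension follows from (12).

Now take the links of $i$ and $i'$ that avoid $T$. In a separated network they reach at least $n$ relays, so $c\ge n\beta\ge1$. In the other case there are at least $2(n-h)$ such links, with at most two at any relay. Since $y\le2\beta$, each contributes at least $y/2$, so $c\ge(n-h)y=1$. In both cases (12) gives rank $L$. ∎

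### B. Keys and decodability

Put $\ell_\pi=\lambda_\pi L$ for $\pi\ne\pi^\circ$, and

$$\ell_{\pi^\circ}=(\kappa+\lambda_{\pi^\circ})L+s^2+1.$$

Let $\Omega$ be the space of all families of vectors $u_i\in\mathbb F^{pL}$ and $v_{\pi,i}\in\mathbb F^{\ell_\pi}$ such that $\sum_{i\in P}v_{\pi,i}=0$ for every $\pi$ and every $P\in\pi$. For nonempty $S$, let $\Omega_S$ be the subspace on which all components of users outside $S$ vanish. Then

$$\dim\Omega_S=L\big(|S|p+(|S|-1)\kappa+\lambda(S)\big)+(|S|-1)(s^2+1). \tag{13}$$

We will choose matrices $\mathbf G_\pi\in\mathbb F^{L\times\ell_\pi}$ and a surjective linear map $\mathbf B:\Omega\to\mathbb F^{dL}$. The source key is uniform on $\ker\mathbf B$. User $i$ receives $Z_i=(u_i,(v_{\pi,i})_\pi)$ and sends the $n$ blocks of

$$X_i=\mathbf E_i\Big(W_i+\sum_\pi\mathbf G_\pi v_{\pi,i}\Big)+\mathbf J_iu_i. \tag{14}$$

The server obtains

$$\sum_i\mathbf D^{(i)}X_i=\sum_iW_i+\sum_\pi\mathbf G_\pi\sum_iv_{\pi,i}=\sum_iW_i.$$

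The loads are at most $\beta$ and $y$. Each key has $(h\beta+|\lambda|)L+s^2+1$ symbols. By (13), the source key has

$$\big(Nh\beta-\kappa-d+\lambda([N])\big)L+(N-1)(s^2+1)$$

symbols. So the key rates tend to those in (4) as $L\to\infty$.

### C. Security

Let $\Gamma_{S,T}$ be the linear map that sends an element of $\Omega_S$ to the value of $X_{S,T}$ in (14) when $W=0$. Its target is the space of all possible vectors on the links from $S$ to $T$.

**Lemma 5.** *For large $Q$, the matrices $\mathbf G_\pi$ can be chosen so that $\Gamma_{S,T}$ is surjective whenever $|S|=s$ and $|T|=h$.*

*Proof:* Choose the $\mathbf G_\pi$ independently and uniformly, and fix $S$ and $T$.

Suppose that $\Gamma_{S,T}$ is not surjective. Then there are row vectors $\alpha_i$, $i\in S$, supported on the links to $T$ and not all zero, such that

$$\sum_{i\in S}\alpha_i\Big(\mathbf E_i\sum_\pi\mathbf G_\pi v_{\pi,i}+\mathbf J_iu_i\Big)=0\quad\text{on }\Omega_S.$$

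Varying $u_i$ gives $\alpha_i\mathbf J_i=0$. Hence $\alpha_i=\varphi_i\mathbf D^{(i)}$ with $\varphi_i=\alpha_i\mathbf E_i$, and the support condition says that $\varphi_i\in\Phi_i$. Varying $v_{\pi,i}=-v_{\pi,i'}$ gives

$$(\varphi_i-\varphi_{i'})\mathbf G_\pi=0\quad\text{whenever } i,i'\in S\text{ lie in the same block of }\pi. \tag{15}$$

We bound the probability that some nonzero tuple in $\prod_{i\in S}\Phi_i$ satisfies (15). Group the tuples by the dimension $k$ of their affine hull.

*Case $k=0$.* All $\varphi_i$ are equal, so they vanish by Lemma 4. There are no nonzero tuples of this kind.

*Case $1\le k\le s-2$.* Choose the index set $I\subset S$ of an affine basis, with $|I|=k+1$, and the affine coordinates of the remaining vectors. There are at most $2^sQ^{s^2}$ choices. Fix $i\in S\setminus I$. Its coordinates sum to one, so it has a nonzero coordinate $\gamma$ at some $i'\in I$.

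The $k$ vectors indexed by $I-i'$ can be chosen in at most $Q^{k\kappa L}$ ways, and they determine $\varphi_i-\gamma\varphi_{i'}$. Since $\Phi_i\cap\Phi_{i'}=\{0\}$, they determine $\varphi_{i'}$, and hence the whole tuple.

Each such tuple satisfies (15) for $\pi^\circ$ with probability $Q^{-k\ell_{\pi^\circ}}\le Q^{-k\kappa L-s^2-1}$. The total probability for this $k$ is at most $2^s/Q$.

*Case $k=s-1$.* For each $\pi$, the differences in (15) span a space of dimension $r_\pi(S)$. So each tuple satisfies (15) with probability

$$Q^{-\sum_\pi\ell_\pi r_\pi(S)}\le Q^{-L((s-1)\kappa+\lambda(S))-1}.$$

By Lemma 4, $\sum_{i\in S}\dim\Phi_i$ is at most $(s-1)\kappa L$ if some $\Phi_i$ is zero, and at most $(s\kappa-\beta\Delta(S))L$ otherwise. By (3), both quantities are at most $L((s-1)\kappa+\lambda(S))$. The total probability is therefore at most $1/Q$.

Summing over $k$, $S$ and $T$ bounds the failure probability by $\binom Ns\binom Khs2^s/Q$. This is less than one for large $Q$. ∎

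Fix such matrices. For $|S|=s$ and $|T|=h$, the target of $\Gamma_{S,T}$ has dimension at most $(hs-\Delta(S))\beta L$. By (13) and (3),

$$\dim\ker\Gamma_{S,T}\ge L\big(\lambda(S)-\kappa+\beta\Delta(S)\big)\ge dL.$$

For large $Q$, we can thus choose $\mathbf B$ to map each of these finitely many kernels onto $\mathbb F^{dL}$. Any element of $\Omega_S$ can then be moved into $\ker\mathbf B$ by subtracting an element of $\ker\Gamma_{S,T}$. So $\Gamma_{S,T}$ remains surjective on $\Omega_S\cap\ker\mathbf B$.

The same holds when $|S|>s$. Indeed, suppose that a nonzero functional $(\alpha_i)_{i\in S}$ annihilated the image. Its restriction to an $s$-subset containing a nonzero $\alpha_i$ would contradict the case $|S|=s$.

Finally, let $|S|\ge s$ and $|T|=h$, and condition on $W$ and $Z_{\bar S}$. The source key is then uniform on a coset of $\Omega_S\cap\ker\mathbf B$, so $X_{S,T}$ is uniform on its whole target space. It is therefore independent of $(W,Z_{\bar S})$. The remaining messages $X_{\bar S,T}$ are functions of $(W_{\bar S},Z_{\bar S})$. This proves (2) for $|T|=h$, and a smaller set of relays sees only part of such a view. Theorem 2 follows. ∎

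## VI. Further analysis of the two key rates

### A. An illustrative example

Let $h=2$, $s=3$ and $k\ge2$. Let $V$ be a finite vector space over $\mathbb F_3$ with at least $2k$ line directions. The users are $V\times\{0,0',1,\dots,k\}$, so $N=(k+2)|V|$. There are two kinds of relays.

- For each $v\in V$ and $l\in[k]$, two relays serve $S_{v,l}=\{(v,0),(v,0'),(v,l)\}$.
- In each layer $V\times\{l\}$ with $l\in[k]$, one relay serves each affine line in $2k$ fixed directions. In the layers $0$ and $0'$, the same is done for two directions.

This network is homogeneous, with $m=3$ and $n=2k+2$. Two users share at most $2k=n-2$ relays, so it is separated.

We have $w(S_{v,l})=2$. If a triple has $w(S)>0$, then one relay serves all of $S$ and another serves at least two of its members. A line relay shares at most one user with any other relay. Hence all triples other than the $S_{v,l}$ have $w(S)\le0$.

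**Proposition 1.** *On this network at load $(1/n,1/n)$, we have $R_Z^{\min}=3/n$. For $R_Z=(2+\rho)/n$ with $1\le\rho\le2$, the least source key rate is*

$$\frac{2(N-1)+|V|\big(2k-(k-1)\rho\big)}{n}.$$

*Proof:* The first claim is Corollary 1 with $\Delta_0=0$. Let $C_v$ be the set of users with first coordinate $v$.

For achievability, put weight $2-\rho$ on the partition $\{C_v\}_{v\in V}$. Put weight $2\rho-2$ on the partition whose nonsingleton blocks are the pairs $\{(v,0),(v,0')\}$. Then $|\lambda|=\rho$, $\lambda(S_{v,l})=2$ and $\lambda([N])=|V|(2k-(k-1)\rho)$. So (5) holds with $d=0$.

For the converse, fix $\pi$ and $v$. Let $z$ count the users $(v,l)$, $l\in[k]$, that share a block with $(v,0)$ or $(v,0')$. If the latter two users are in one block, then $\sum_lr_\pi(S_{v,l})=k+z$ and $r_\pi(C_v)\ge1+z$. Otherwise $\sum_lr_\pi(S_{v,l})=z\le r_\pi(C_v)$. In both cases,

$$\sum_lr_\pi(S_{v,l})\le r_\pi(C_v)+k-1.$$

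Sum over $v$, use $\sum_vr_\pi(C_v)\le r_\pi([N])$, and weight by $\lambda_\pi$. Every solution of (5) then satisfies

$$|V|k(2+d)\le\lambda([N])+|V|(k-1)\rho,$$

which gives the required bound on $\lambda([N])-d$. ∎

### B. Proof of Theorem 6

In Proposition 1, the values $\rho=1$ and $\rho=2$ give source key rates $(3N-|V|-2)/n$ and $(2N+2|V|-2)/n$. Since $|V|=N/(k+2)$, their ratio tends to $3/2$ as $k\to\infty$. So the constant cannot be lowered.

For the upper bound there are three cases.

- Suppose that $\Delta_0\ge h$. Then all $w(S)\le0$ and $\nu=h-\Delta_0$. The choice $\lambda=0$, $d=\Delta_0-h$ attains both minima.
- Suppose that $\Delta_0<h$ and $s=2$. For each $t\in[h-\Delta_0]$, add weight one to the partition into connected components of the graph of pairs with $w\ge t$. This is feasible with $d=0$ and has the least possible $|\lambda|$. By the greedy algorithm, $\lambda([N])$ is the maximum spanning tree weight $\nu$. So both minima are again attained.
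- Suppose that $\Delta_0<h$ and $s\ge3$. The solution with weight $(h-\Delta_0)/(s-1)$ on $\pi^\circ$ gives $nR'\le h(N-1)s/(s-1)\le\frac32h(N-1)$. Since $\nu>0$, we also have $nR_{Z_\Sigma}^{\min}\ge h(N-1)$.

In every case $R'\le\frac32R_{Z_\Sigma}^{\min}$. ∎

## VII. Conclusion

Under relay and user collusion, the four costs of HSA cannot always be minimized together. On separated networks at minimum load, the whole key region is reached by zero-sum keys on nested groups of users, possibly subject to further linear constraints. The shortest individual keys can then require almost one and a half times the least source key. On link-transitive separated networks, and on cyclic networks with one colluding relay, we obtained the full region and found exactly when more communication shortens the individual key.

Three questions remain.

1. At $R_Y=1/n$, our achievability proof requires separation. It does not cover users with identical relay sets, or cyclic networks with $T_h\ge2$, at that load.
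2. Above the minimum load, unequal link loads might improve on $\mathcal P$ in networks without symmetry. We do not determine their full region.
3. The scheme approaches the optimal key rates as the input length grows. We do not determine the input length needed to attain them exactly.

## References

[1] M. Xu, X. Han, K. Wan, and G. Ge, "On hierarchical secure aggregation against relay and user collusion," arXiv:2511.20117, 2025.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017, pp. 1175–1191.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, pp. 1376–1387, 2024.

[4] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035, 2024.

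[5] X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji, and G. Caire, "Fundamental limits of hierarchical secure aggregation with cyclic user association," arXiv:2503.04564, 2025.

[6] M. Egger, C. Hofmeister, A. Wachter-Zeh, and R. Bitar, "Private aggregation in hierarchical wireless federated learning with partial and full collusion," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, pp. 8977–8992, 2025.

[7] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[8] M. Lu, Z. Li, H. Chen, and M. Xie, "On the capacity of hierarchical secure aggregation with groupwise keys," arXiv:2604.26344, 2026.

[9] Z. Li, Y. Zhao, and H. Sun, "Weakly secure summation with colluding users," in *Proc. IEEE ISIT*, 2023, pp. 2398–2403.

[10] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen, and G. Caire, "Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion," arXiv:2507.14768, 2025.

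[11] L. Hu and S. Ulukus, "On the capacity region of individual key rates in vector linear secure aggregation," arXiv:2601.03241, 2026.

[12] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[13] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, pp. 133–156, 1978.

[14] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, vol. 144, pp. 179–216, 1991.

[15] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," arXiv:1605.01233, 2016.

[16] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984, pp. 242–268.

[17] J. Edmonds, "Matroids and the greedy algorithm," *Math. Program.*, vol. 1, pp. 127–136, 1971.

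[18] D. M. Warme, "Spanning trees in hypergraphs with applications to Steiner trees," Ph.D. dissertation, University of Virginia, 1998.

[19] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, pp. 462–467, 1968.
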